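# Kakeya Sets and the Recovery of Robustness Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Probabilistic robustness analysis allows for systems that fail on an inner layer of the uncertainty set and recover on an outer layer. We ask whether a linear system with one full uncertainty block can do this when the requirement is stability, and how large its order must be. We show that the robustness functions of every requirement that holds near the nominal model are uniform limits of those of stability problems. For a complex row or column with at least two entries, the best approximation of a bad inner layer and a separated good outer layer by a system of order $k$ has error comparable to $1/\ln k$. The lower bound holds for every non-scalar complex block. For real rows and columns with at least two entries, polynomial order suffices exactly when there are two. For complex rows and columns we also prove a comparison that is independent of the dimension. Up to a logarithmic factor and a fixed reduction of the radius, the robustness measure of Chen, Zhou and Aravena bounds the risk under every radially symmetric distribution.

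## 1. Introduction

A *robustness function* records the probability that a system meets a requirement as the radius of the uncertainty grows. Barmish, Lagoa and Tempo [1] introduced such a function and found that the probability need not decrease with the radius. For this reason their measure, and the later one of Chen, Zhou and Aravena [3], take an infimum over all smaller radii. The need to compute this infimum is one motivation for the sample reuse algorithms of [3, 4].

The two measures are contrasted in [3] through a conceptual example. The requirement fails on an inner layer of the uncertainty set and holds on the layers around it. The example is specified as a set, and no system is attached to it. This raises a question: *can a linear system be unstable on an inner layer and stable on an outer one, and how many states does that take?*

We show that such systems exist, up to any positive error. However, for a non-scalar complex block their order is at least exponential in the reciprocal of the error, and this rate is exact for rows and columns. Both facts come from the geometry of Kakeya sets. The same geometry limits how far the two robustness measures can disagree.

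The following notation is used throughout. The uncertainty $\Delta$ is one full real or complex block of size $m\times p$. Its real dimension is $d$, and $\|\Delta\|$ is its largest singular value. We write $\mathcal B_r=\{\Delta:\|\Delta\|\le r\}$ and $\mathcal B=\mathcal B_1$. A block with $\min(m,p)=1$ is called a *vector block*. The Euclidean norm is $|\cdot|$, the sum of the moduli of the entries is $|\cdot|_1$, and the largest modulus of an entry is $|\cdot|_\infty$. A bar denotes entrywise conjugation, and $\mathrm i=\sqrt{-1}$.

A *plant of order $k$* is a triple of real matrices $A,B,C$ of sizes $k\times k$, $k\times m$, $p\times k$, where $A$ is Hurwitz. An instance $\Delta$ is *good* if $A+B\Delta C$ is Hurwitz, and *bad* otherwise. The bad instances form a closed set $\mathcal U$. The letter $c$ denotes a positive constant that may change from line to line.

### 1.1. The Obstruction to a Bad Inner Layer

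Suppose that $\Delta$ is a complex row with two entries. For fixed $s$, the function $\det(sI-A-B\Delta C)$ is affine in $\Delta$. If one instance puts a closed-loop pole at $s$, then a whole complex line of instances does so. Thus every bad point of the inner layer lies on a bad line, and this line crosses the outer layer.

The outer layer can be mostly good only if these lines overlap heavily there. Kakeya-type constructions show that this is possible, but the overlap grows only with the logarithm of the resolution. A plant of order $k$ has, in effect, a resolution polynomial in $k$.

Section 2 recalls the robustness functions and earlier work. Section 3 determines which robustness functions plants can approximate. Section 4 bounds the order needed for recovery, and Section 5 compares the two measures. Section 6 gives examples. All proofs are in the Appendices.

## 2. Robustness Functions of Linear Systems

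Let $U$ be the radial projection onto $\{\|\Delta\|=1\}$ of a uniform sample from $\mathcal B$. For a given requirement, let $\phi(r)$ be the probability that $rU$ satisfies it, and let $\psi=1-\phi$. The functions of [3] and [1] are, respectively,
$$
\mathscr P(r)=\frac1r\int_0^r\phi(t)\,dt,\qquad \mathbb P(r)=\frac d{r^d}\int_0^r\phi(t)\,t^{d-1}dt .
$$
Their infima over $(0,r]$ are denoted by $\underline{\mathscr P}(r)$ and $\underline{\mathbb P}(r)$. A distribution is *radially symmetric* if it is the law of $U$ times an independent nonnegative random variable.

For a plant, the requirement is always stability. Polar coordinates then give
$$
\operatorname{vol}\bigl(\mathcal U\cap\{r\le\|\Delta\|\le R\}\bigr)=d\operatorname{vol}(\mathcal B)\int_r^R\psi(t)\,t^{d-1}dt. \tag{2.1}
$$

### 2.1. Existing Results

It is shown in [3] that $\underline{\mathscr P}\ge\underline{\mathbb P}$, and that $\mathscr P$ and $\mathbb P$ are related by an integral transform. The continuity and interpolation bounds in [1, 3, 4] apply to every requirement and make no use of the dynamics. The same is true of the elementary bound
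$$
1-\mathbb P(\rho)\le (R/\rho)^d\,\bigl(1-\mathbb P(R)\bigr),\qquad \rho\le R. \tag{2.2}
$$
The theory of $D$-decomposition [8] does use the order of the plant, to count stability regions. We know of no earlier bound on the recovery of a robustness function in terms of the order.

On the geometric side, Davies [6] proved that a measurable plane set can be covered by lines without increasing its measure. Falconer [7] extended this to higher dimensions, and [2] treats general families of plane curves. Córdoba [5] proved the logarithmic bound for the overlap of plane tubes, and Keich [10] gave a matching construction for Kakeya sets. Katz and Rogers [9] studied tubes inside semialgebraic sets of fixed complexity.

Lemma 1 below is a form of the Perron tree used in [10], and Lemma 7 adapts the $L^2$ method of [5]. To apply these ideas to plants, we prove a quantitative covering theorem that uses only hyperplanes with rank-one normals. We then realize such coverings by stable plants of controlled order. We also use a theorem of Wongkew [13] and, for real uncertainty, the theorem of Wang and Zahl [12]. Both are stated where they are needed.

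## 3. Realization of Robustness Functions

Without a bound on the order, stability problems are as general as arbitrary requirements.

**Theorem 1.** *Fix a real or complex block of any size, and let $\varepsilon>0$.*

*(a) For every compact set $F\subset\mathcal B\setminus\{0\}$ with $\overline F=F$, there is a plant such that $F\subset\mathcal U$ and $\operatorname{vol}((\mathcal U\cap\mathcal B)\setminus F)<\varepsilon$.*

*(b) Let $\mathscr P_0$ and $\mathbb P_0$ belong to any measurable requirement that holds in a neighborhood of $\Delta=0$. Then there is a plant such that*
$$
|\mathscr P(r)-\mathscr P_0(r)|<\varepsilon,\qquad |\mathbb P(r)-\mathbb P_0(r)|<\varepsilon\qquad\text{for all } r\in(0,1].
$$

The proof is in Appendix A. The symmetry in (a) is natural because $\overline{\mathcal U}=\mathcal U$ for a real plant. Equality holds in (2.2) for a requirement that fails only inside $\mathcal B_\rho$. Hence, by (b), the factor $(R/\rho)^d$ cannot be reduced for stability problems unless the order is taken into account.

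## 4. Order Required for Recovery

Fix radii $0<r_1<r_2<r_3<r_4\le1$. We want the *inner layer* $r_1\le\|\Delta\|\le r_2$ to be bad and the *outer layer* $r_3\le\|\Delta\|\le r_4$ to be good. The *recovery error* of a plant is
$$
\mathcal E=\int_{r_1}^{r_2}\phi(t)\,dt+\int_{r_3}^{r_4}\psi(t)\,dt .
$$
Let $\mathcal E_k$ be its infimum over plants of order at most $k$. In this section, constants depend only on the block and the four radii.

### 4.1. Complex Uncertainty

**Theorem 2.** *For a complex block there are $c_1,c_2>0$ such that the following hold for all large $k$.*

*(a) If $m=p=1$, then $\mathcal E_k\le c_2/k$.*

*(b) For a vector block with at least two entries,*
$$
\frac{c_1}{\ln k}\le\mathcal E_k\le\frac{c_2}{\ln k}.
$$

*(c) If $m,p\ge2$, then $c_1/\ln k\le\mathcal E_k\le c_2/\ln\ln k$.*

*Each upper bound is met by a plant for which the entire inner layer is bad.*

The proof is in Appendix B. With one complex parameter, order $O(1/\varepsilon)$ is enough for error $\varepsilon$. With a second parameter in the same block, the required order becomes $e^{\Theta(1/\varepsilon)}$.

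### 4.2. Real Uncertainty

A complex pole imposes two real equations. The bad lines of Section 1.1 are therefore forced once a row or column has three real entries.

**Theorem 3.** *For a real block the following hold.*

*(a) If $mp=2$, then $\mathcal E_k=O(1/k)$.*

*(b) If $\max(m,p)\ge3$ and $\beta>0$, then $\mathcal E_k\ge k^{-\beta}$ for all sufficiently large $k$.*

*(c) $\mathcal E_k=O(1/\ln k)$ for vector blocks, and $\mathcal E_k=O(1/\ln\ln k)$ for all blocks.*

The proof is in Appendix B.

## 5. Comparison of Robustness Measures

For complex vector blocks, the lower bound of Theorem 2 has a stronger form. It applies to each individual radius, and its constant does not depend on the dimension.

**Theorem 4.** *There is an absolute constant $c_0$ such that the following hold for every complex vector block with at least two entries, every plant of order $k$, and every $\varepsilon\in(0,1]$.*

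*(a) If $0<\rho\le r<R$ and $\frac1R\int_r^R\psi(t)\,dt\le\varepsilon$, then*
$$
\psi(\rho)\le c_0\,\frac{R^4}{\rho^2(R-r)^2}\;\varepsilon\ln\frac{ek}{\varepsilon}.
$$

*(b) If $\underline{\mathscr P}(\gamma)\ge1-\varepsilon$ and $0<\theta<1$, then under every radially symmetric distribution supported in $\mathcal B_{\theta\gamma}$ the probability of instability is at most*
$$
\frac{c_0}{\theta^2(1-\theta)^2}\;\varepsilon\ln\frac{ek}{\varepsilon}.
$$
*In particular, this quantity bounds $1-\underline{\mathbb P}(\theta\gamma)$.*

*(c) If $\mathbb P(R)\ge1-\varepsilon$ and $0<\rho\le R$, then*
$$
1-\mathbb P(\rho)\le 6c_0\,d\,\Bigl(\frac R\rho\Bigr)^2\varepsilon\ln\frac{kd}{\varepsilon}.
$$

The proof is in Appendix C. The logarithm in (a) cannot be replaced by $o(\ln k)$. Indeed, the plants of Theorem 2(b) have $\psi(r_2)=1$ and $\int_{r_3}^{r_4}\psi=O(1/\ln k)$.

The measure $\underline{\mathscr P}$ is justified in [3] by assuming that the density of $\|\Delta\|$ is non-increasing. Part (b) removes this assumption for these stability problems, at the cost of a smaller radius and a logarithmic factor. Part (c) replaces the exponent $d$ in (2.2) by $2$. We have not optimized $c_0$.

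## 6. Examples

We first return to the conceptual example of [3], with the values plotted there. Take a complex $5\times5$ block, and let the requirement fail for $0.5\le\|\Delta\|<0.55$ and for $\|\Delta\|\ge0.9$. By Theorem 1, a plant reproduces both robustness curves to any accuracy $\varepsilon$.

Conversely, suppose that a plant matches the curve $\mathscr P$ within $\varepsilon$ at the radii $0.5$, $0.55$, $0.6$ and $0.9$. Since $\int_r^R\phi=R\mathscr P(R)-r\mathscr P(r)$, its recovery error is less than $3\varepsilon$. By Theorem 2, its order is at least $e^{c/\varepsilon}$ for small $\varepsilon$.

Next, take a complex row of real dimension $d\ge4$. Let the requirement fail exactly on the thin layer $\frac12(1-\frac1d)\le\|\Delta\|\le\frac12$. Then $\underline{\mathscr P}_0(1)=1-1/d$ and $\mathbb P_0(\frac12)<1/e$. Theorem 1 gives a plant with
$$
\underline{\mathscr P}(1)\ge1-\frac2d,\qquad \underline{\mathbb P}(\tfrac12)\le\frac12 .
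$$
For large $d$, the two measures give opposite verdicts on this plant. By Theorem 4(b) with $\theta=\frac12$, every plant with these two properties has order
$$
k\ge\frac{2}{ed}\exp\Bigl(\frac d{64c_0}\Bigr).
$$

## 7. Conclusion

Stability problems can approximate every pattern of good and bad layers away from the nominal model. For non-scalar complex blocks, recovery from a bad layer requires at least exponential order. For such blocks that are rows or columns, this rate is exact, and the two robustness measures satisfy a comparison that is independent of the dimension.

We have not determined the exact rate for complex blocks with $m,p\ge2$, or for real blocks with at least three entries. For a real $2\times2$ block we have only the upper bound. We also do not know whether Theorem 4 extends to matrix blocks.

## Appendix A. Proof of Theorem 1

We cover the target set by thin slabs with little excess volume, and then turn the slabs into a plant.

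**Lemma 1.** *Let $K\ge3$ be an integer, $w=2^{3-K}$ and $t_l=4l/K$. For $\sigma\in\{-1,1\}^K$, put*
$$
h_\sigma(x)=\sum_{l=1}^K\sigma_l2^{-l}(t_l-x).
$$

*(i) Each $h_\sigma$ has slope at most $1$ in modulus, and $|h_\sigma|\le7$ on $[-3,3]$.*

*(ii) If $-3\le x\le0$ and $|y|\le|x|$, then $|y-h_\sigma(x)|\le w$ for some $\sigma$.*

*(iii) If $0\le x\le2$, then $\bigcup_\sigma[h_\sigma(x)-w,h_\sigma(x)+w]$ has length at most $48/K$.*

*Proof.* Part (i) is immediate.

For (ii), choose the signs successively, giving $\sigma_l$ the sign of the current remainder. The numbers $t_l-x$ are nonnegative and increasing, and $|y|\le t_0-x$. By induction, the remainder after $l$ steps has modulus at most $2^{-l}(t_l-x)$. For $l=K$ this is at most $w$.

For (iii), let $l=\lfloor Kx/4\rfloor\le K/2$. The terms with index $j>l$ contribute at most
$$
\sum_{j>l}2^{-j}\,\frac{4(j-l)}K\le\frac{2^{3-l}}K
$$
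in modulus. The sum of the first $l$ terms takes at most $2^l$ values. Hence the length is at most $16/K+2^{l+1}w\le16/K+16\cdot2^{-K/2}\le48/K$. $\square$

Let $\mathcal Q$ be the set of real $q\times n$ matrices $Z$ with $|Z|_\infty\le1$. A *tube of width $\delta$* is a set
$$
T=\{Z:|Zu-b|_\infty\le\delta\},\qquad u\in\mathbb R^n,\quad b\in\mathbb R^q .
$$
Replacing $\delta$ by $\lambda\delta$ gives the tube $\lambda T$. We write $F^{\eta}$ for the closed $\eta$-neighborhood of $F$ in the norm $|\cdot|_\infty$.

**Lemma 2.** *There is $\omega=\omega(q,n)$ with the following property. Let $0<4\eta\le\kappa\le1$ and $K\ge3$. Let $F\subset\mathcal Q$ satisfy $|Z|_\infty\ge\kappa$ on $F$. Then $F$ is covered by $N$ tubes of a common width $\delta\le\eta$ such that:*

*(i) $N$ and $1/\delta$ are at most $(2^K/\eta)^\omega$;*

*(ii) each $u$ has an entry equal to $1$, $|u|_1\le2$, and $\kappa/2+3\delta\le|b|_\infty\le3/2-3\delta$;*

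*(iii) the tubes $3T$ cover a part of $\mathcal Q\setminus F^{2\eta}$ of volume at most $\eta^{-\omega}/K$.*

*Proof.* Cover $F$ by at most $(3/\eta)^{qn}$ boxes $\{Z\in\mathcal Q:|Z-Z^0|_\infty\le\eta\}$ with $Z^0\in F$. It suffices to treat one box. Write $Z=(y,X)$, where $y$ is a column in which $|Z^0|_\infty$ is attained. All inclusions below are taken within $\{|X|_\infty\le1\}$.

Our tubes have the form $|\xi|_\infty\le\delta$, where $\xi=y-Xa-b$. The section of such a tube over a fixed $X$ is a cube.

*One refinement.* Fix an entry $(i,j)$ of $X$ and a sign, and put
$$
x=\pm(X_{ij}-X^0_{ij})-2\eta .
$$
Then $-3\le x\le2$, and $x\le-\eta$ on the box. Given a tube $T$ of width $\delta$, let $\mu=\delta/\eta$. Write $\mu h_\sigma(x)=\alpha_\sigma X_{ij}+\beta_\sigma$, where $|\alpha_\sigma|\le\mu$. The *children* of $T$ are defined by
$$
|\xi_i-\alpha_\sigma X_{ij}-\beta_\sigma|\le\mu w,\qquad
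|\xi_{i'}-\alpha_\sigma X_{i'j}-\gamma_{i'}|\le\mu w\quad(i'\ne i).
$$
Here $\sigma$ is arbitrary, and each $\gamma_{i'}$ ranges over the midpoints of $2/w$ equal subintervals of $[-2\mu,2\mu]$. Each child is a tube of width $\mu w$, in which $a_j$ is replaced by $a_j+\alpha_\sigma$. The children have four properties.

1. They cover the part of $T$ in the box. There $|\xi_i|/\mu\le\eta\le|x|$, so Lemma 1(ii) supplies $\sigma$. Also $|\xi_{i'}-\alpha_\sigma X_{i'j}|\le2\mu$.
2. For a child $T'$ and $\lambda\ge1$, we have $\lambda T'\subset(8\lambda/\eta)T$. Indeed, on $\lambda T'$ we have $|\xi_i|\le(7+\lambda)\mu$ and $|\xi_{i'}|\le(3+\lambda)\mu$.
3. Their number times the $q$-th power of their width is $2^K(2/w)^{q-1}(\mu w)^q=2^{q+2}\eta^{-q}\delta^q$.
4. Over any $X$ with $x\ge0$, the section of their union has volume at most $(8\mu)^{q-1}\cdot48\mu/K$. This follows from Lemma 1(iii) and $|\xi_{i'}|\le4\mu$.

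*Iteration.* Let $J=2q(n-1)$ and $\lambda=\lceil3(8/\eta)^J\rceil$. Start with $\lambda^q$ tubes of width $\eta/\lambda$ and $a=0$, whose sections tile the cube $|y-y^0|_\infty\le\eta$. Refine all tubes once for each of the $J$ choices of entry and sign.

By property 1, the final tubes cover the box. Their width is $\delta=(\eta/\lambda)(w/\eta)^J\le\eta$, which does not depend on the box. By property 3, at every stage the number of tubes times the $q$-th power of the width is at most $\eta^{-O(1)}$. Here and below, the exponent depends only on $q$ and $n$. This proves (i).

By property 2, a tripled final tube lies in the $\lambda$-dilate of each of its ancestors. In particular, it lies in $\{|y-y^0|_\infty\le2\eta\}$. Therefore
$$
|Xa+b-y^0|_\infty+3\delta\le2\eta\qquad\text{whenever }|X|_\infty\le1 .
$$
It follows that $|a|_1\le2\eta$ and $|b-y^0|_\infty+3\delta\le2\eta$. This proves (ii).

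Finally, a point of a tripled final tube outside $F^{2\eta}$ has $|X-X^0|_\infty>2\eta$. For such an $X$, we have $x>0$ in one of the refinements. By properties 3 and 4, the union of the tubes produced by that refinement has a section of volume at most $\eta^{-O(1)}/K$ over $X$.

Dilating finitely many congruent parallel cubes by $\lambda$ about their centers multiplies the volume of their union by at most $(\lambda+2)^q$. To see this, take a maximal disjoint subfamily. Hence the section of the union of the tripled final tubes also has volume at most $\eta^{-O(1)}/K$. Integration over $X$ proves (iii). $\square$

We now identify a block $\Delta$ with a real matrix $Z$. For a real block, $Z=\Delta$. For a complex block, $Z$ is $\Re\Delta$ stacked above $\Im\Delta$. Thus $\mathcal B\subset\mathcal Q$. In Lemmas 3 and 5, constants may depend on the block, $\kappa$ and $\eta$, but not on $K$. We write
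$$
G(K)=\begin{cases}e^{cK}&\text{for a vector block},\\ \exp(e^{cK})&\text{otherwise}.\end{cases}
$$

**Lemma 3.** *Let $0<4\eta\le\kappa\le1$ and $K\ge3$. Let $F\subset\mathcal B$ satisfy $|Z|_\infty\ge\kappa$ on $F$. Then $F$ is covered by at most $G(K)$ slabs*
$$
\{\Delta:|\Re\,\ell(\Delta)-b|\le\delta\},\qquad \ell(\Delta)=v^T\Delta u,
$$
*with a common $\delta\ge1/G(K)$. They satisfy $\frac12\le|u||v|\le2$ and $\kappa/8+3\delta\le|b|\le3/2$, and $u,v$ are real if the block is real. The tripled slabs cover a part of $\mathcal B\setminus F^{2\eta}$ of volume at most $c/K$.*

*Proof.* For a vector block, list the real coordinates in one row and apply Lemma 2 with $q=1$ and $n=d$. Every real linear functional on such a block is $\Re\,\ell$ for some $\ell$ of the stated form and the same norm.

For a general block, first apply Lemma 2 to the matrices $Z$. This gives $N_1$ tubes of width $\delta_1$. For each such tube $T$, with data $u$ and $b_1$, apply Lemma 2 again to the set of rows
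$$
F'=\{y^T/2:|y-b_1|_\infty\le\delta_1\}.
$$
Use the parameters $\kappa'=\kappa/4$, $\eta'=\delta_1/4$ and $K'=\lceil KN_1(4/\delta_1)^\omega\rceil$, where $\omega$ is the exponent for this second application. Lemma 2(i) gives $K'\le e^{cK}$.

Pull the resulting slabs back by $Z\mapsto(Zu)^T/2$. A linear functional of $Zu/2$ has the form $\Re(v^T\Delta u)$. The stated bounds on the number of slabs and on $\delta,u,v,b$ follow from Lemma 2(i) and (ii).

The map $Z\mapsto(Zu)^T/2$ sends $\mathcal Q$ into the unit cube. Since $u$ has an entry equal to $1$, taking preimages in $\mathcal Q$ multiplies volumes by at most $c$. The preimage of $(F')^{2\eta'}$ is $2T$. Hence the excess volume is at most
$$
\frac cK+\frac{cN_1(4/\delta_1)^\omega}{K'}\le\frac cK.\qquad\square
$$

The next lemma uses the familiar fact that a lightly damped mode traces a circle in the Nyquist plane. Modes with widely separated dampings trace a chain of discs, as in the bubbling of holomorphic discs.

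**Lemma 4.** *For $j=1,\dots,N$, let $\ell_j(\Delta)=v_j^T\Delta u_j$ with complex $u_j,v_j$. Let $D_j\subset\mathbb C\setminus\{0\}$ be a closed disc, and let $z_j$ be a boundary point of the disc $D_j^{-1}=\{1/z:z\in D_j\}$. Divide the segment $[0,z_j]$ into $L$ equal parts, and let $\Gamma_j$ be the union of the closed discs having these parts as diameters. Put*
$$
W^\circ=\bigcup_j\ell_j^{-1}(\operatorname{int}D_j),\qquad
W=\bigcup_j\{\Delta:z\,\ell_j(\Delta)=1\text{ for some }z\in\Gamma_j\cup D_j^{-1}\}.
$$
*Let $F\subset W^\circ$ be compact, and let $F_1$ be compact and disjoint from $W\cup\overline W$. Then some plant of order $2N(L+1)$ makes all of $F$ bad and all of $F_1$ good.*

*Proof.* Let $z_{jl}=lz_j/L$ for $0\le l\le L$. Let $z_{j,L+1}$ be the point of $D_j^{-1}$ diametrically opposite to $z_j$. Put $a_{jl}=z_{jl}-z_{j,l-1}$. For $\tau>0$, define
$$
M_\tau(s)=\sum_{j=1}^N\sum_{l=1}^{L+1}\left[\frac{a_{jl}\,u_jv_j^T}{1+(s-\mathrm ij)/\tau^l}+\frac{\overline{a_{jl}\,u_jv_j^T}}{1+(s+\mathrm ij)/\tau^l}\right].
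$$
Each bracket has conjugate stable poles with conjugate residues of rank at most one. Thus $M_\tau(s)=C(sI-A)^{-1}B$ for a plant of order $2N(L+1)$. An instance is bad exactly when $\det(I-M_\tau(s)\Delta)=0$ for some $s$ with $\Re s\ge0$.

The map $\zeta\mapsto1/(1+\zeta)$ sends $\{\Re\zeta\ge0\}\cup\{\infty\}$ onto the closed disc with diameter $[0,1]$. It sends the open half-plane onto the interior of that disc. We show that every sufficiently small $\tau$ works.

Suppose that $\Delta_\tau\in F_1$ is bad, with root $s_\tau$, along a sequence $\tau\to0$. Pass to a subsequence on which $\Delta_\tau\to\Delta\in F_1$ and all ratios $(s_\tau\mp\mathrm ij)/\tau^l$ converge on the Riemann sphere. If all the limits are infinite, then $M_\tau(s_\tau)\to0$, which is impossible. Hence finite limits occur for exactly one of the frequencies $\pm j$.

Suppose that this frequency is $+j$. Let $l$ be the largest index with a finite limit $\zeta$. The ratios with smaller index tend to $0$, so
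$$
M_\tau(s_\tau)\to z\,u_jv_j^T,\qquad z=z_{j,l-1}+\frac{a_{jl}}{1+\zeta}\in\Gamma_j\cup D_j^{-1}.
$$
It follows that $z\,\ell_j(\Delta)=1$, so $\Delta\in W$. The frequency $-j$ gives $\Delta\in\overline W$ in the same way. Both contradict $\Delta\in F_1$.

Now suppose that $\Delta_\tau\in F$ is good along a sequence $\tau\to0$. We may assume that $\Delta_\tau\to\Delta$ with $\ell_j(\Delta)\in\operatorname{int}D_j$. Locally uniformly on $\Re\zeta>0$,
$$
\det\bigl(I-M_\tau(\mathrm ij+\tau^{L+1}\zeta)\Delta_\tau\bigr)\to1-\ell_j(\Delta)\Bigl(z_j+\frac{a_{j,L+1}}{1+\zeta}\Bigr).
$$
The limit is nonconstant and has a zero in this half-plane. By Hurwitz's theorem, $\Delta_\tau$ is eventually bad, a contradiction. $\square$

**Lemma 5.** *Under the assumptions of Lemma 3, let $F$ be compact with $\overline F=F$. Then there is a plant of order at most $G(K)$ such that*
$$
F\subset\mathcal U,\qquad \mathcal U\cap\mathcal B_{\kappa/17}=\emptyset,\qquad \operatorname{vol}\bigl((\mathcal U\cap\mathcal B)\setminus F^{2\eta}\bigr)\le c/K .
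$$

*Proof.* Take the slabs of Lemma 3, and note that $|\ell(\Delta)|\le2\|\Delta\|$. For a complex block, assign to each slab the discs of radius $2\delta$ centered at $b+\mathrm i\nu\delta$, for integers $|\nu|\le\lceil2/\delta\rceil$. For a real block, use only $\nu=0$.

This gives $N\le G(K)$ pairs $(\ell_j,D_j)$ with $F\subset W^\circ$. Each set $\ell_j^{-1}(D_j)$ lies in a tripled slab. Each $D_j$ has distance at least $\kappa/8$ from $0$, so $\Gamma_j\cup D_j^{-1}\subset\{|z|\le8/\kappa\}$. Hence $W\cup\overline W$ misses $\mathcal B_{\kappa/17}$.

It remains to control the part of $W\cap\mathcal B$ due to the chains $\Gamma_j$. Only points $z$ with $|z|\ge\frac12$ matter. Let $z_j$ be the point of $D_j^{-1}$ with the largest imaginary part.

In the complex case, $\Gamma_j$ has area at most $\pi|z_j|^2/(4L)$. On $|z|\ge\frac12$, inversion multiplies area by at most $16$. Since $|u_j||v_j|\ge\frac12$, each chain contributes volume at most $c/L$.

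In the real case, only real points of $\Gamma_j$ matter. Here $\Im z_j=2\delta/(b^2-4\delta^2)\ge\delta/2$. A real point of $\Gamma_j$ lies within $|z_j|/(2L)$ of a center $tz_j$, which forces $t\le|z_j|/(L\delta)$. Its modulus is therefore at most $c/(L\delta)$. So the chains contribute nothing when $L\delta$ is large enough.

Take $L=\lceil cNK/\delta\rceil$ with $c$ large. Since $F^{2\eta}$ is invariant under conjugation, $W\cup\overline W$ covers volume at most $c/K$ of $\mathcal B\setminus F^{2\eta}$. Choose a compact set $F_1\subset\mathcal B\setminus(W\cup\overline W)$ that contains $\mathcal B_{\kappa/17}$ and omits volume at most $1/K$ of this difference. Lemma 4 gives the required plant. $\square$

We can now prove Theorem 1. For (a), compactness gives $\operatorname{vol}(F^{2\eta}\setminus F)\to0$ as $\eta\to0$. Apply Lemma 5, choosing first $\eta$ small and then $K$ large.

For (b), let $\phi_0$ belong to the given requirement, with $\phi_0=1$ on $(0,r_0]$ and $r_0<1$. Divide $[r_0,1]$ into cells of length at most $\varepsilon'$. In each cell, choose a closed interval whose length is the integral of $1-\phi_0$ over the cell. Let $F$ consist of the instances whose norms lie in these intervals. We may take $\kappa=r_0/\sqrt d$, independently of $\varepsilon'$.

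By Lemma 5 and (2.1), for small $\eta$ and large $K$ the function
$$
\Phi(r)=\int_0^r(\phi-\phi_0)\,dt
$$
vanishes for $r\le\kappa/17$ and satisfies $|\Phi|\le2\varepsilon'$ on $(0,1]$. The definition of $\mathscr P$ and an integration by parts give
$$
\mathscr P(r)-\mathscr P_0(r)=\frac{\Phi(r)}r,\qquad
\mathbb P(r)-\mathbb P_0(r)=\frac{d\,\Phi(r)}r-\frac{d(d-1)}{r^d}\int_0^r\Phi(t)\,t^{d-2}dt .
$$
Both are at most $68d\varepsilon'/\kappa$ in modulus. Taking $\varepsilon'$ small completes the proof. $\square$

## Appendix B. Proofs of Theorems 2 and 3

We first show that thickening a bad set by much less than $k^{-2}$ adds little volume.

**Lemma 6.** *Let $Y(z)$ be a complex square matrix of order at most $k$ that depends affinely on $z\in\mathbb R^n$. Let $\mathcal V$ be the set where $Y(z)$ is not Hurwitz. Then the points of the unit ball that lie outside $\mathcal V$ but within distance $\delta$ of it have volume at most $c\,k^2\delta$, where $c$ depends only on $n$.*

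*Proof.* We may assume $k^2\delta\le1$. Let $\lambda_i$ be the eigenvalues of $Y(z)$, and consider the guardian map (cf. [11])
$$
H(z)=\det\bigl(Y(z)\otimes I+I\otimes\overline{Y(z)}\bigr)=\prod_{i,j}(\lambda_i+\overline{\lambda_j}).
$$
This is a real polynomial of degree at most $k^2$. It is nonzero outside $\mathcal V$ and vanishes on the boundary of $\mathcal V$. If $H\equiv0$, the set in question is empty. Otherwise, each of its points lies within $\delta$ of a zero of $H$ in the ball of radius $2$.

Wongkew's theorem [13] applies to the zeros, in this ball, of a nonzero real polynomial of degree at most $D$. It bounds the volume of their $\delta$-neighborhood by $c\sum_{j=1}^n(D\delta)^j$, with $c$ depending only on $n$. Take $D=k^2$. $\square$

**Lemma 7.** *Let $Y(z)$ and $\mathcal V$ be as in Lemma 6, with $z\in\mathbb C^2$. Suppose that $\det(sI-Y(z))$ is a complex affine function of $z$ for every $s$. Let $\psi_Y(t)$ be the fraction of the sphere $|z|=t$ that lies in $\mathcal V$. If $0<\rho\le r<1$ and $0<\delta\le(1-r)/4$, then*
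$$
\psi_Y(\rho)\le\frac{c\,\ln(1/\delta)}{\rho^2(1-r)^2}\left(\int_r^1\psi_Y(t)\,dt+k^2\delta\right),
$$
*where $c$ is an absolute constant.*

*Proof.* Let $\mu$ be the uniform probability on $|z|=\rho$, and let $S$ be the part of this sphere in $\mathcal V$. We may assume $\mu(S)>0$. Put $\Omega=\{r\le|z|\le1\}$.

Every point of $\mathcal V$ lies on a complex line contained in $\mathcal V$. By compactness, finitely many of these lines come within $\delta$ of every point of $S$. For $x\in S$, let
$$
T_x=\{z:|\langle z,\nu_x\rangle-b_x|\le\delta\},\qquad|\nu_x|=1,
$$
be the $\delta$-neighborhood of the first of these lines that comes within $\delta$ of $x$. Define
$$
g=\int_S\mathbf 1_{T_x\cap\Omega}\,d\mu(x).
$$

Use $\zeta=\langle z,\nu_x\rangle$ as one of two unitary coordinates. On $T_x$ we have $|\zeta|\le r+2\delta\le(1+r)/2$. The section of $\Omega$ over such a $\zeta$ has area $\pi(1-\max(r,|\zeta|)^2)\ge\frac34\pi(1-r)$. Hence
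$$
\int g\ge\tfrac34\pi^2\delta^2(1-r)\,\psi_Y(\rho). \tag{B.1}
$$

For $x,y\in S$, let $\alpha_{xy}=|\det(\nu_x,\nu_y)|\le1$. The map $z\mapsto(\langle z,\nu_x\rangle,\langle z,\nu_y\rangle)$ has real Jacobian $\alpha_{xy}^2$. Also $\operatorname{vol}(T_x\cap\Omega)\le\pi^2\delta^2$. Thus
$$
\operatorname{vol}(T_x\cap T_y\cap\Omega)\le\frac{\pi^2\delta^4}{\max(\alpha_{xy},\delta)^2}
=\pi^2\delta^4\Bigl(1+\int_\delta^1\frac2{t^3}\,\mathbf 1_{\{\alpha_{xy}\le t\}}\,dt\Bigr). \tag{B.2}
$$

Suppose that this intersection contains a point $z$, and that $\alpha_{xy}\le t$ with $t\ge\delta$. The component of $y-z$ along $\nu_y$ has modulus at most $2\delta$. The orthogonal component has length at most $2$. Therefore
$$
|\langle y,\nu_x\rangle-b_x|\le3\delta+2t\le5t .
$$
For fixed $x$, the variable $\langle y,\nu_x\rangle$ is uniformly distributed under $\mu$ on the disc of radius $\rho$. The set of such $y$ thus has measure at most $25t^2/\rho^2$. Integrating (B.2) over the pairs with nonempty intersection gives
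$$
\int g^2\le\pi^2\delta^4\bigl(1+50\rho^{-2}\ln(1/\delta)\bigr)\psi_Y(\rho). \tag{B.3}
$$

By (B.1), (B.3) and the Cauchy–Schwarz inequality,
$$
\operatorname{vol}\{g>0\}\ge\frac{(\int g)^2}{\int g^2}\ge\frac{c\,\rho^2(1-r)^2}{\ln(1/\delta)}\,\psi_Y(\rho).
$$
Every point of $\{g>0\}$ lies in $\Omega$ and within $\delta$ of $\mathcal V$. By Lemma 6, this set has volume at most $2\pi^2\int_r^1\psi_Y(t)\,t^3dt+ck^2\delta$. The lemma follows. $\square$

### B.1. The Upper Bounds

Let $F$ be the inner layer. Choose $\kappa=r_1/\sqrt d$, and choose $\eta\le\kappa/4$ so small that $F^{2\eta}$ misses the outer layer. Lemma 5 and (2.1) give a plant of order at most $G(K)$ with $F\subset\mathcal U$ and $\mathcal E\le c/K$. This proves the upper bounds in Theorem 2(b), (c) and Theorem 3(c).

If $d=2$, take $\ell(\Delta)=\Delta$ for a complex scalar and $\ell(\Delta)=\Delta_1+\mathrm i\Delta_2$ for two real entries. In either case, $\ell$ identifies the uncertainty space isometrically with $\mathbb C$. Cover the inner annulus by the interiors of a fixed finite family of closed discs that avoid $0$ and the outer annulus.

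The chains in Lemma 4 have total area $O(1/L)$, so $W\cup\overline W$ covers area $O(1/L)$ of the outer annulus. Choose a compact $F_1$ in the rest of that annulus, omitting area at most $1/L$. Lemma 4 gives order $O(L)$ and error $O(1/L)$. This proves Theorems 2(a) and 3(a).

### B.2. The Lower Bound in Theorem 2

Consider a plant of order at most $k$ with recovery error $\mathcal E$. We may assume that $\mathcal E$ is smaller than a fixed positive constant.

Let $z\in\mathbb C^2$ consist of two entries in a common row or column. Write $\Delta=\Delta'+\Delta(z)$, where $\Delta'$ contains the remaining entries, if there are any. Put $Y(z)=A+B\Delta C$. Varying $z$ is a rank-one perturbation with one factor fixed, so $\det(sI-Y(z))$ is affine in $z$.

Let $h=\frac14\min(r_2-r_1,\,r_4-r_3)$, and put
$$
\Omega_1=\{r_1+h\le|z|\le r_2-h\},\qquad\Omega_2=\{r_3+h\le|z|\le r_4-h\}.
$$
Since $\|\Delta(z)\|=|z|$, these shells lie in the inner and outer layers whenever $\|\Delta'\|\le h$. By (2.1) and Fubini's theorem, some such $\Delta'$ satisfies
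$$
\operatorname{vol}(\Omega_1\setminus\mathcal V)+\operatorname{vol}(\Omega_2\cap\mathcal V)\le c\,\mathcal E. \tag{B.4}
$$
Hence $\psi_Y(\rho)\ge\frac12$ for some $\rho\in[r_1+h,r_2-h]$.

Rescale the outer radius of $\Omega_2$ to $1$, and apply Lemma 7 with $\delta=k^{-3}$. For large $k$ this gives $1\le c\,(\mathcal E+1/k)\ln k$. Therefore $\mathcal E\ge c_1/\ln k$ for large $k$. $\square$

### B.3. The Lower Bound in Theorem 3

In this subsection, a $\delta$-tube is the $\delta$-neighborhood of a unit segment in $\mathbb R^3$. We use the following result.

**Theorem 5** (Wang and Zahl [12, Theorem 1.2]). *For every $\varepsilon>0$ there is $K>1$ such that the following holds for all sufficiently small $\delta$. Let $\mathbb T$ be a set of $\delta$-tubes in the unit ball. Suppose that every rectangular prism of dimensions $a\times b\times2$ contains at most $100ab\delta^{-2}$ of them. If measurable sets $S_T\subset T$ satisfy $\operatorname{vol}S_T\ge\lambda\operatorname{vol}T$, then*
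$$
\operatorname{vol}\bigcup_{T\in\mathbb T}S_T\ge\delta^\varepsilon\lambda^K\sum_{T\in\mathbb T}\operatorname{vol}T .
$$

Repeat the reduction to (B.4), with $z\in\mathbb R^3$ consisting of three entries in one row or column. Rescale the outer radius of $\Omega_2$ to $\frac14$. The equation $\det(sI-Y(z))=0$ amounts to two real affine equations. Thus every point of $\mathcal V$ lies on a line contained in $\mathcal V$.

A unit direction vector of such a line has a coordinate of modulus at least $1/\sqrt3$. Since $\mathcal E$ is small, one coordinate serves for a subset of $\Omega_1\cap\mathcal V$ of volume at least $c$. Some plane $\Pi$ on which this coordinate is constant meets that subset in area at least $c$.

Choose at least $c\delta^{-2}$ points of this section, with mutual distances greater than $2\delta$. Let $\mathbb T$ consist of the $\delta$-tubes along their lines, centered at these points. For small $\delta$, these tubes lie in the unit ball.

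Suppose that an $a\times b\times2$ prism contains $N\ge1$ of the tubes. Its section by $\Pi$ contains $N$ disjoint discs of radius $\delta$. The prism also contains points at distance at least $1/(2\sqrt3)$ on both sides of $\Pi$. By convexity,
$$
2ab\ge\frac{N\pi\delta^2}{3\sqrt3}.
$$
Hence $N\le4ab\delta^{-2}$, and the hypothesis of Theorem 5 holds.

Each tube is centered in $\Omega_1$, and the endpoints of its axis have norm at least $\frac14$. It therefore crosses $\Omega_2$. So $S_T=T\cap\Omega_2$ is admissible, with $\lambda>0$ depending only on the radii. Every point of $S_T$ lies within $\delta$ of $\mathcal V$. Theorem 5, Lemma 6 and (B.4) now give
$$
c_\varepsilon\,\delta^\varepsilon\le c\,(\mathcal E+k^2\delta)
$$
for some $c_\varepsilon>0$. We may assume $\beta<1$. Taking $\delta=k^{-3}$ and $\varepsilon=\beta/6$ gives $\mathcal E\ge k^{-\beta}$ for large $k$. $\square$

## Appendix C. Proof of Theorem 4

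For (a), rescale so that $R=1$, and identify the block with $\mathbb C^n$. Its norm is then the Euclidean norm. Let $V$ consist of the first two columns of a Haar-distributed unitary matrix of order $n$. Let $Y(z)$ be the closed-loop matrix for the instance $Vz$.

For every fixed $z\in\mathbb C^2$, the vector $Vz$ is uniform on the sphere of radius $|z|$. Hence $\mathbb E\,\psi_Y(t)=\psi(t)$ for all $t$. Lemma 7 applies to each $V$, and both sides of its inequality are affine in $\psi_Y$. Taking expectations gives
$$
\psi(\rho)\le\frac{c\,\ln(1/\delta)}{\rho^2(1-r)^2}\left(\int_r^1\psi(t)\,dt+k^2\delta\right),
$$
with $c$ independent of $n$.

The integral is at most $\varepsilon'=\min(\varepsilon,1-r)$. Take $\delta=\varepsilon'/(4k^2)$, so that $\ln(1/\delta)\le2\ln(ek/\varepsilon')$. Since $t\ln(ek/t)$ is increasing on $(0,1]$, part (a) follows. We may take $c_0\ge1$.

For (b), let $0<\rho\le\theta\gamma$, and put $r=\rho$ and $R=\rho/\theta\le\gamma$. Then
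$$
\frac1R\int_r^R\psi(t)\,dt\le1-\mathscr P(R)\le\varepsilon .
$$
By (a), the stated quantity bounds $\psi(\rho)$ for every such $\rho$. The instance $\Delta=0$ is good. Averaging over the distribution of the radius proves (b).

For (c), put $r=(1-1/d)R$, and recall that $d\ge4$. Since $(1-1/d)^{d-1}\ge1/e$,
$$
\varepsilon\ge\frac d{R^d}\int_r^R\psi(t)\,t^{d-1}dt\ge\frac d{eR}\int_r^R\psi(t)\,dt .
$$
Apply (a) with $e\varepsilon/d$ in place of $\varepsilon$. For $t\le r$ this gives
$$
\psi(t)\le ec_0\,d\,(R/t)^2\,\varepsilon\ln(kd/\varepsilon).
$$
If $\rho\le r$, integrate this bound against the density $d\,t^{d-1}/\rho^d$ on $(0,\rho)$. The factor $t^{-2}$ is replaced by $\frac d{d-2}\rho^{-2}\le2\rho^{-2}$, which proves the claim. If $r<\rho\le R$, then (2.2) gives $1-\mathbb P(\rho)\le4\varepsilon$, which is smaller than the stated bound. $\square$
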